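# A Short Proof of the Perturbation Bounds for Preconditioned Normal Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garrison and Ipsen bound the error in the preconditioned and half-preconditioned normal equations when the matrix and the preconditioner are both perturbed. We derive their two main theorems from a single identity, which splits the residual along the column space of the perturbed matrix. Since a right preconditioner does not change this space, it does not appear in the identity. The proof is self-contained, allows matrix perturbations of any size and rank, and shows that the second order term in both theorems can be deleted.

**MSC codes.** 65F20, 65F35, 15A12

## 1. Introduction

Let $A\in\mathbb{R}^{m\times n}$ have $\operatorname{rank}(A)=n$, let $b\in\mathbb{R}^m$, and let $x_*$ solve the normal equations

$$A^TAx=A^Tb. \tag{1.1}$$

To avoid the squared condition number of $A^TA$, Ipsen [5] picks a nonsingular $R_s\in\mathbb{R}^{n\times n}$ that makes $A_p\equiv AR_s^{-1}$ well conditioned, and replaces (1.1) by one of two equivalent systems.

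**Preconditioned Normal Equations (PNE).** The preconditioner acts on both sides,

$$A_p^TA_p\,y=A_p^Tb,\qquad R_sx=y. \tag{1.2}$$

**Half-Preconditioned Normal Equations (HPNE).** The preconditioner acts on the left only,

$$A_p^TAx=A_p^Tb. \tag{1.3}$$

The main results of Garrison and Ipsen [2, Theorems 3.2 and 4.2] bound the error in (1.2) and (1.3) when $A$ is replaced by $A+E_A$ and $R_s$ by $R_s+E_s$. The size of $E_s$ is absent from these bounds, which supports computing $R_s$ in low precision. We obtain both results from a bound in which $R_s$ is absent as well.

### 1.1. Contributions and Overview

1. One identity gives an error bound for every nonsingular preconditioner (Theorem 3.1 in Section 3.1). This is the only perturbation argument in the paper.
2. The PNE and HPNE bounds of [2] follow at full strength by comparing condition numbers (Theorem 3.2 in Section 3.2, and Theorem 4.1 in Section 4). Both hold without their second order term.
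3. The same bound covers the seminormal equations, and neither of its constants can be reduced (Section 5).

**Overview.** Section 1.2 fixes the notation, and Section 2 describes earlier proofs and the origin of the ideas. Sections 3 and 4 contain the complete proofs for the PNE and the HPNE. Section 5 is supplementary.

### 1.2. Notation

All norms are two-norms. If $B$ has full column rank, then $B^\dagger\equiv(B^TB)^{-1}B^T$ and $\kappa(B)\equiv\|B\|\|B^\dagger\|$. Thus $x_*=A^\dagger b$ and $A^\dagger A=I$. From $(A^TA)^{-1}=A^\dagger(A^\dagger)^T$ we get $\|(A^TA)^{-1}\|=\|A^\dagger\|^2$.

For a perturbation $E_A\in\mathbb{R}^{m\times n}$ and an approximate solution $\hat x\neq0$, set

$$\epsilon_A\equiv\frac{\|E_A\|}{\|A\|},\qquad r\equiv A\hat x-b,\qquad \rho\equiv\frac{\|r\|}{\|A\|\|\hat x\|}.$$

As in [2], the residual $r$ is formed with the unperturbed matrix $A$.

## 2. Existing Work

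Ipsen [5] analyzes the PNE and HPNE under a different perturbation model. The HPNE are also an instance of Wathen's not-normal equations [8].

The only earlier proofs of Theorems 3.2 and 4.1 that we know are those in [2]. They factor the perturbed preconditioned matrix as

$$(A+E_A)(R_s+E_s)^{-1}=(I+E_AA^\dagger)\,A_p\,(I+E_sR_s^{-1})^{-1},$$

cancel the last factor, and expand the first. The error is then expressed and estimated twice, through $(A_p^TA_p)^{-1}$ for the PNE and through $(A_p^TA)^{-1}$ for the HPNE. We take the idea of cancellation from [2], but apply it to the whole preconditioner. This removes the factorization and leaves one error expression for both systems.

Orthogonal projectors are a classical tool in least squares perturbation theory, and identity (3.3) below is a variant of Wedin's decomposition of the difference of two pseudoinverses [9, Theorem 2.1]. The closest textbook result is [4, Fact 5.14], quoted as Lemma 1.1 in [2]. It has the form of (3.2) below, but assumes $\operatorname{rank}(A+E_A)=n$ and contains the perturbed residual $(A+E_A)\hat x-b$. Converting that residual to $r$ with the triangle inequality takes an additional step and creates a second order term. We avoid both by projecting $r$ itself.

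The two projected quantities in our proof, $Pr$ and $(I-P)A$, also govern the least squares backward error; see Waldén, Karlson and Sun [7], and the formulation in [3, (2)]. Backward error estimates give bounds of the shape (3.2) up to constant factors [6], [1, Theorem 2.8]. The right side of (3.2), with machine epsilon in place of $\epsilon_A$, serves as an approximate bound in the experiments of [5, (5.1)]. Hence the form of (3.2) is familiar. Our contribution is its direct derivation, and the observation that it contains both theorems of [2]. No cited result is used in the proofs.

## 3. Preconditioned Normal Equations (PNE)

We first bound the error for an arbitrary preconditioner (Section 3.1), and then specialize to the PNE (Section 3.2).

### 3.1. A perturbation bound without the preconditioner

In the following theorem $E_A$ is arbitrary. If $A+E_A$ is rank deficient, then the conclusion holds for every nonzero solution of (3.1).

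**Theorem 3.1.** *Let $A,E_A\in\mathbb{R}^{m\times n}$ with $\operatorname{rank}(A)=n$, let $M\in\mathbb{R}^{n\times n}$ be nonsingular, and set $A_1\equiv(A+E_A)M^{-1}$. If $\hat x\neq0$ satisfies*

$$A_1^T(A+E_A)\hat x=A_1^Tb, \tag{3.1}$$

*then*

$$\frac{\|\hat x-x_*\|}{\|\hat x\|}\le\kappa(A)\,\epsilon_A+\kappa(A)^2\,\epsilon_A\,\rho. \tag{3.2}$$

*Proof.* Let $P$ be the orthogonal projector onto $\operatorname{range}(A_1)=\operatorname{range}(A+E_A)$. By (3.1), the vector $r+E_A\hat x$ is orthogonal to this space, while the columns of $A+E_A$ lie in it. That is,

$$Pr=-PE_A\hat x,\qquad A^T(I-P)=-E_A^T(I-P).$$

Insert these relations into $\hat x-x_*=A^\dagger r=A^\dagger Pr+(A^TA)^{-1}A^T(I-P)r$ to get

$$\hat x-x_*=-A^\dagger PE_A\hat x-(A^TA)^{-1}E_A^T(I-P)\,r. \tag{3.3}$$

Since $\|P\|\le1$ and $\|I-P\|\le1$,

$$\|\hat x-x_*\|\le\|A^\dagger\|\|E_A\|\|\hat x\|+\|A^\dagger\|^2\|E_A\|\|r\|.$$

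Division by $\|\hat x\|$ gives (3.2). ∎

We apply Theorem 3.1 with $M=R_s+E_s$. The assumption $\|E_s\|\|R_s^{-1}\|<1$ from [2] is needed only to make $M$ nonsingular: a null vector $v\neq0$ of $M$ would satisfy $\|v\|=\|R_s^{-1}E_sv\|<\|v\|$.

### 3.2. The PNE perturbation bound

Apart from its last sentence, the next statement is [2, Theorem 3.2].

**Theorem 3.2.** *Let $A,E_A\in\mathbb{R}^{m\times n}$ with $\operatorname{rank}(A)=n$, and let $R_s,E_s\in\mathbb{R}^{n\times n}$ with $R_s$ nonsingular and $\|E_s\|\|R_s^{-1}\|<1$. Set $A_1\equiv(A+E_A)(R_s+E_s)^{-1}$. If nonzero vectors $\hat x$ and $\hat y$ satisfy*

$$A_1^TA_1\hat y=A_1^Tb,\qquad (R_s+E_s)\hat x=\hat y,$$

*then*

$$\frac{\|\hat x-x_*\|}{\|\hat x\|}\le\kappa(R_s)\kappa(A_p)\,\epsilon_A\Big(\kappa(A_p)\kappa(R_s)\,\rho+1+\kappa(A)\epsilon_A\Big).$$

*The inequality remains true without the summand $\kappa(A)\epsilon_A$.*

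*Proof.* Since $A_1\hat y=(A+E_A)\hat x$, the vector $\hat x$ satisfies (3.1) with $M=R_s+E_s$. From $A=A_pR_s$ and $A^\dagger=R_s^{-1}A_p^\dagger$ we get

$$\kappa(A)\le\kappa(A_p)\kappa(R_s).$$

Substituting this into (3.2) gives the bound without the nonnegative summand $\kappa(A)\epsilon_A$. ∎

The preconditioner therefore enters the PNE bound only through an upper estimate for $\kappa(A)$.

## 4. Half-Preconditioned Normal Equations (HPNE)

The perturbed HPNE already have the form (3.1), so it remains to compare condition numbers. Apart from its last sentence, the next statement is [2, Theorem 4.2].

**Theorem 4.1.** *Let $A$, $E_A$, $R_s$, $E_s$ and $A_1$ be as in Theorem 3.2, and set*

$$A_2\equiv A+E_A,\qquad \nu\equiv\frac{\|A_p\|\|A\|}{\|A_p^TA\|}\ge1.$$

*If $\hat x\neq0$ satisfies $A_1^TA_2\hat x=A_1^Tb$, then*

$$\frac{\|\hat x-x_*\|}{\|\hat x\|}\le\kappa(A_p^TA)\,\nu\,\epsilon_A\Big(\kappa(R_s)\,\rho+1+\kappa(A)\epsilon_A\Big).$$

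*The inequality remains true without the summand $\kappa(A)\epsilon_A$.*

*Proof.* The matrix $A_p^TA=R_s^{-T}A^TA$ is nonsingular, and

$$A^\dagger=(A_p^TA)^{-1}A_p^T,\qquad (A^TA)^{-1}=(A_p^TA)^{-1}R_s^{-T}.$$

Take norms, and use $\|A\|\le\|A_p\|\|R_s\|$ in the second line,

$$
\begin{aligned}
\kappa(A)&\le\|(A_p^TA)^{-1}\|\,\|A_p\|\,\|A\|=\kappa(A_p^TA)\,\nu,\\
\kappa(A)^2&\le\|(A_p^TA)^{-1}\|\,\|R_s^{-1}\|\,\|A\|^2\le\kappa(A_p^TA)\,\nu\,\kappa(R_s).
\end{aligned}
$$

Substituting these into (3.2) gives the bound without the nonnegative summand $\kappa(A)\epsilon_A$. The inequality $\nu\ge1$ is submultiplicativity. ∎

The two proofs also show that (3.2) is never larger than either bound of [2], whatever the preconditioner.

## 5. Seminormal Equations and Tightness

We record one more consequence of Theorem 3.1 (Section 5.1), and show that its constants are optimal (Section 5.2).

### 5.1. Seminormal equations

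Let $A+E_A=\hat Q\hat R$ be a thin QR factorization, and let $\hat x\neq0$ solve $\hat R^T\hat R\hat x=(A+E_A)^Tb$. Because $\hat R^T\hat R=(A+E_A)^T(A+E_A)$, this system is (3.1) with $M=I$, so (3.2) holds. Since $\kappa(A)\ge1$, it implies the bound $\kappa(A)^2\epsilon_A(\rho+1+\epsilon_A)$ of [2, Theorem 5.1].

**Remark 5.1 (Scope of the perturbation model).** When every occurrence of $A$ receives the same perturbation, and likewise every occurrence of $R_s$, the normal equations, the seminormal equations, the PNE and the HPNE all have the same solutions. Their different accuracy in floating point arithmetic comes from errors outside this model, such as those in forming and solving the $n\times n$ systems. The theorems above concern conditioning, and make no claim about those errors.

### 5.2. Tightness

Fix $k\ge1$ and $t\ge0$. For $\epsilon>0$ let

$$A=\begin{bmatrix}1&0\\0&1/k\\0&0\end{bmatrix},\qquad E_A=\epsilon\begin{bmatrix}0&0\\1&0\\0&1\end{bmatrix},\qquad b=\begin{bmatrix}1-tk\epsilon^2\\ \epsilon(1+kt)\\-t\end{bmatrix},\qquad \hat x=\begin{bmatrix}1\\0\end{bmatrix},$$

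so that $\kappa(A)=k$ and $\epsilon_A=\epsilon$. The vector

$$(A+E_A)\hat x-b=t\begin{bmatrix}k\epsilon^2&-k\epsilon&1\end{bmatrix}^T$$

is orthogonal to both columns of $A+E_A$. Hence (3.1) holds for every nonsingular $M$.

The second component of $x_*$ equals $k\epsilon(1+kt)$, and therefore

$$\frac{\|\hat x-x_*\|}{\|\hat x\|}\ge k\epsilon+k^2\epsilon\,t.$$

As $\epsilon\to0$ we have $\rho\to t$, so the ratio of the two sides of (3.2) tends to 1. The case $t=0$ shows that the first summand in (3.2) cannot be multiplied by a constant less than 1, and large $t$ shows the same for the second.
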